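# Quasi-Polynomial Worst-Case Complexity of a Non-monotone Adaptive Trust Region Method on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** - We study how far the convergence theorem for the non-monotone adaptive trust region method of Li, Zhou, Wu and Sun can be made quantitative. The objective is convex and twice continuously differentiable, its gradient is 1-Lipschitz, and a minimizer lies within distance one of the starting point. The model matrices have norm at most one and the dimension is unrestricted. For memory $M\ge1$ and a constant weight $\eta\in(0,1)$, the worst-case number of iterations needed to reach an $\varepsilon$-optimal value is $\exp(\Theta(\ln^2(1/\varepsilon)))$. The coefficient of $\ln^2(1/\varepsilon)$ is asymptotically $1/\ln(1/\eta)$ for $M=1$, and it grows exponentially with $M$. For $\eta=1$ and $M\ge2$ there is no dimension-free bound, whereas the monotone method has a polynomial one. The lower bounds use $C^\infty$ functions, exact Hessians and exact sub-problem solutions.

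**Keywords:** *adaptive trust region method, non-monotone technique, convex optimization, worst-case complexity, lower bound.*

## 1. INTRODUCTION

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is convex, twice continuously differentiable, and has a minimizer $x^*$. Our notation is as follows:

- $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.
- $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $f^*=f(x^*)$ and $\delta_k=f_k-f^*$.
- $\varepsilon\in(0,1/2)$ is the target accuracy and $\Lambda=\ln(1/\varepsilon)$.
- Asymptotic notation refers to $\varepsilon\to0$. Its constants may depend on the parameters of the method, but not on $n$ or $f$.

A trust region method obtains its trial step $d_k$ from

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\Delta_k, \tag{2}$$

and predicts the reduction $pred_k=m_k(0)-m_k(d_k)$. Shi and Guo [2] compute the radius afresh at each iterate. They take $q_k\neq0$ with

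$$-g_k^Tq_k\ge\tau\|g_k\|\|q_k\| \tag{3}$$

and try, for $p=0,1,\dots$, the radii

$$\Delta_k=\rho^ps_k\|q_k\|,\qquad s_k=\frac{-g_k^Tq_k}{q_k^TB_kq_k+i_k\|q_k\|^2}. \tag{4}$$

Here $i_k$ is the least nonnegative integer that makes the denominator positive.

Grippo, Lampariello and Lucidi [3] compare a trial value with $f_{l(k)}=\max_{0\le j\le\min\{k,M\}}f_{k-j}$. Ahookhosh and Amini [4] use instead

$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad \eta_k\in[0,1]. \tag{5}$$

Li, Zhou, Wu and Sun [1] combine (4) with (5). Their main theorem states that $\|g_k\|\to0$ if $f$ is bounded below, $\nabla f$ is uniformly continuous and $\{B_k\}$ is bounded. It gives no rate.

Related methods have polynomial complexity bounds. Several non-monotone line searches find a gradient of norm $\varepsilon$ in $O(\varepsilon^{-2})$ iterations [5, 6]. On convex functions, monotone trust region methods reach $\delta_k\le\varepsilon$ in $O(\varepsilon^{-1})$ iterations [7], and in $O(\varepsilon^{-1/2})$ with exact Lipschitz Hessians [8]. An $O(\varepsilon^{-1})$ bound also holds for a non-monotone gradient method with safeguarded steps [9]. The constants in these convex bounds depend on the size of the initial level set, while the classical bound for gradient descent needs only $\|x_0-x^*\|$. The distinction matters because small gradients at distant points do not imply nearly optimal values, as Todd [10] showed.

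We determine what can be guaranteed in terms of $\|x_0-x^*\|$. Let $N(\varepsilon)$ be the worst-case index of the first iterate with $\delta_k\le\varepsilon$. The worst case is taken over all dimensions, subject to $0\preceq\nabla^2f\preceq I$, $\|x_0-x^*\|\le1$ and $\|B_k\|\le1$. For constant weights $\eta_k=\eta$ and small $\varepsilon$, we prove the following.

| Parameters | $N(\varepsilon)$ |
|---|---|
| $M=0$ or $\eta=0$ | at most $\varepsilon^{-O(1)}$ |
| $M\ge1$, $0<\eta<1$ | $\exp(\Theta(\ln^2(1/\varepsilon)))$ |
| $M=1$, $\eta=1$ | at least $\exp(c/\varepsilon)$ for some $c>0$ |
| $M\ge2$, $\eta=1$ | infinite |

The second row is the main result. We know of no earlier superpolynomial lower bound for (5) on convex functions, and of no upper bound for this method that is independent of the level set.

The cause is an interaction between (4) and (5). When an iterate falls far below the recent maximum, (4) may propose a very long step, and (5) may accept it. The distance to $x^*$ can then grow by a factor of about $(f_{l(k)}-f^*)/\delta_k$, while $f_{l(k)}-f^*$ loses only a constant factor. For $0<\eta<1$ this can happen $\Theta(\Lambda)$ times.

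Our examples prescribe the iterates first and interpolate afterwards, as in Cartis, Gould and Toint [11]. Introducing new coordinates one at a time goes back to Nemirovsky and Yudin [12]. The interpolation inequality (11) is a strict form of that of Taylor, Hendrickx and Glineur [13]. The first inequality in (6) plays the role of the strong descent condition of [14].

Section 2 states the method and gives conditions under which it follows a prescribed path. Section 3 proves the complexity bounds, and Section 4 lists what remains open.

## 2. THE METHOD AND ITS ADMISSIBLE PATHS

We work under two assumptions, which imply those of [1].

**(H1)** $f$ is convex and twice continuously differentiable, $\nabla^2f\preceq I$ on $\mathbb R^n$, and $\|x_0-x^*\|\le1$ for some minimizer $x^*$.

**(H2)** Each $B_k$ is symmetric and $\|B_k\|\le1$.

**Algorithm 1** (the method of [1])

*Step 1.* Take $x_0$, constants $\mu,\rho\in(0,1)$ and $\tau\in(0,1]$, an integer $M\ge0$, and weights $\{\eta_k\}$. Put $k=0$.

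*Step 2.* Stop if $g_k=0$.

*Step 3.* Select $B_k$ and a vector $q_k$ obeying (3). Put $p=0$.

*Step 4.* Let $d_k$ be a global solution of (2) with the radius (4).

*Step 5.* If $R_k-f(x_k+d_k)<\mu\,pred_k$, increase $p$ by one and return to Step 4.

*Step 6.* Put $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

Compared with the listing in [1], we correct the sign of $s_k$, restart $p$ at every iterate, and keep $q_k$ fixed while backtracking. Our examples never reject a step, so the last two conventions do not affect the lower bounds. We also set the gradient tolerance to zero. A positive tolerance could only stop the examples earlier, at a point that is not $\varepsilon$-optimal. Like the analysis in [1], ours does not specify an updating formula for $B_k$.

For fixed $\mu,\rho,\tau,M$ and $\{\eta_k\}$, define $N(\varepsilon)$ as the supremum of $\inf\{k:\delta_k\le\varepsilon\}$ over all $n$ and all runs satisfying (H1) and (H2).

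A *Newton instance* is such a run in which $f\in C^\infty$, $\nabla^2f(x^*)\succ0$, $B_k=\nabla^2f(x_k)$ and $q_k=-g_k$. Its objective has a unique minimizer and bounded level sets.

Write $F_k=f_{l(k)}-f^*$, and let $P_k=\mu\,pred_k$ for the accepted step.

**Lemma 1** Suppose that (H1) and (H2) hold. Then the backtracking is finite. With $a=\mu\tau/2$ and $b=a\rho(1-\mu)\tau/2$,

$$P_k\ge a\|g_k\|\|d_k\|,\qquad P_k\ge b\|g_k\|^2. \tag{6}$$

Moreover, $P_k\le F_k$ and $F_{k+1}\le F_k\le1/2$.

**Proof.** Let $\alpha=\rho^ps_k\le s_k$. The point $\alpha q_k$ is feasible in (2), so every trial satisfies

$$pred_k\ge-\tfrac12\alpha g_k^Tq_k\ge\tfrac\tau2\|g_k\|\Delta_k .$$

We also have $|f(x_k+d)-m_k(d)|\le\|d\|^2$ and $R_k\ge f_k$. A trial is therefore accepted whenever $\Delta_k\le(1-\mu)\tau\|g_k\|/2$.

The denominator in (4) is at most $\|q_k\|^2$, by (H2) if $i_k=0$ and by minimality of $i_k$ otherwise. Hence the first radius is at least $\tau\|g_k\|$, and the accepted one is at least $\rho(1-\mu)\tau\|g_k\|/2$. This proves (6). The other claims follow from $0\le\delta_{k+1}\le F_k-P_k$ and $\delta_0\le1/2$. ∎

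**Lemma 2** Suppose that (H1) and (H2) hold, that $\eta_k\le\eta<1$ for all $k$, and that $\delta_k>\varepsilon$ for $0\le k<T$. Put $\theta=1-\eta$ and $r_k=\max\{1,\|x_k-x^*\|\}$. Then, for $t\le k<T$,

$$F_t-\delta_{k+1}\ge\theta(F_t-\delta_k)+P_k, \tag{7}$$

$$r_{k+1}\le r_k\Big(1+\frac{P_k}{a\delta_k}\Big). \tag{8}$$

Furthermore,

$$\sum_{k<T}\frac{P_k}{F_k}=O(\Lambda),\qquad \ln T\le2\max_{k<T}\ln r_k+O(\Lambda). \tag{9}$$

**Proof.** Acceptance and $\delta_k\le F_k\le F_t$ give $\delta_{k+1}\le\eta F_t+\theta\delta_k-P_k$, which is (7). Convexity gives $\|g_k\|\ge\delta_k/r_k$. Thus (6) yields $\|d_k\|\le r_kP_k/(a\delta_k)$, and (8) follows.

If $k+M+1<T$, iterating (7) with $t=k$ gives $F_{k+M+1}\le F_k-\theta^MP_k$. Hence

$$P_k/F_k\le\theta^{-M}\ln(F_k/F_{k+M+1}).$$

Summing, and using $P_k\le F_k$ for the remaining indices, we obtain

$$\sum_{k<T}P_k/F_k\le(M+1)(\theta^{-M}\Lambda+1).$$

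Each term of this sum is at least $b\varepsilon^2/r_k^2$, which gives the bound on $T$. ∎

The next two lemmas serve the lower bounds. The first shows that the exact step can deviate from $-g_k$ by a fixed angle, even when $q_k=-g_k$.

**Lemma 3** Let $n\ge2$, and let $g,d\ne0$ satisfy $-g^Td\ge0.9\|g\|\|d\|$. There is a matrix $B\succ0$ with $\|B\|\le\frac52\|g\|/\|d\|$ such that, for $g_k=g$, $q_k=-g$, $B_k=B$ and $p=0$, the unique solution of (2) is $d$ and $pred_k\le\frac34(-g^Td)$.

**Proof.** Put $e=d/\|d\|$ and write $-g/\|g\|=ce+\sigma u$, where $u\perp e$ is a unit vector. Then $c\ge0.9$ and $\sigma^2=1-c^2\le0.19$. Let $B=(\|g\|/\|d\|)\hat B$, where $\hat B$ is the identity on $\{e,u\}^\perp$ and has the matrix

$$\begin{pmatrix}c-2\sigma^2&\sigma\\ \sigma&\beta\end{pmatrix},\qquad \beta=1+\frac{c^2}{1+c}-2c(1-c),$$

in the basis $e,u$. Since $0.52\le c-2\sigma^2\le1$ and $1\le\beta\le1.5$, this matrix is positive definite with trace at most $5/2$.

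The identity $\sigma^2\beta=1-c^3-2c\sigma^2+2c^2\sigma^2$ gives $g^T\hat Bg=\|g\|^2$. The radius (4) is therefore $\|g\|^3/g^TBg=\|d\|$. Also,

$$\Big(B+2\sigma^2\frac{\|g\|}{\|d\|}I\Big)d=-g .$$

Thus $d$ satisfies the optimality conditions of the strictly convex problem (2). Finally,

$$pred_k=(c/2+\sigma^2)\|g\|\|d\|\le\tfrac34c\|g\|\|d\|.\qquad∎$$

Consider now triples $(x_k,\delta_k,g_k)$, $0\le k\le T$, with distinct nonzero points $x_k\in\mathbb R^n$, $n\ge2$, and with $g_k\ne0$. They are not yet attached to a function. Add an index $*$ with the triple $(0,0,0)$, and put

$$d_k=x_{k+1}-x_k,\qquad D_k=-g_k^Td_k,\qquad \pi_k(x)=\delta_k+g_k^T(x-x_k).$$

Compute $R_k$ by (5) from the numbers $\delta_k$. For $\kappa>0$, the triples form a *$\kappa$-path of length $T$* if $\|x_0\|\le1$ and the following conditions hold.

**(P1)** $D_k>0.9\|g_k\|\|d_k\|$ and $D_k\ge\kappa\|g_k\|^2$ for $0\le k<T$.

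**(P2)** $\delta_{k+1}<R_k-\frac34\mu D_k$ for $0\le k<T$.

**(P3)** For all $i,k\in\{*,0,\dots,T\}$ such that $\pi_i\ne\pi_k$,

$$\delta_i-\pi_k(x_i)\ge\kappa(\|g_i\|^2+\|g_k\|^2). \tag{10}$$

We call the left side of (10) the *margin*. Taking $k=*$ shows that $\delta_0,\dots,\delta_T$ are positive.

**Lemma 4** For every $\kappa$-path there is a Newton instance that generates $x_0,\dots,x_T$ without rejecting a step and has $f(x_k)-f^*>\kappa\delta_k/5$ for $0\le k\le T$.

**Proof.** Put $L=4/\kappa$. Replace $\delta_k$ by $\delta_k+\frac\omega2\|x_k\|^2$ and $g_k$ by $g_k+\omega x_k$. This adds $\frac\omega2\|x_i-x_k\|^2$ to each margin. For small $\omega>0$, the new data satisfy

$$\delta_i-\pi_k(x_i)>\frac1{2L}\|g_i-g_k\|^2\qquad(i\ne k). \tag{11}$$

Indeed, if the original affine functions differ, (11) follows from (10) by continuity. If they coincide, (11) reduces to $\omega<L$.

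For small $\omega$, the angle condition and (P2) also persist. The original data satisfy $\|g_k\|/\|d_k\|\le1/\kappa$. Lemma 3, applied to the new data, therefore supplies matrices $0\prec B_k\prec LI$ for $k<T$. Put $B_T=B_*=LI/2$.

For every index $k$, define

$$y_k=x_k-\frac{g_k}L,\qquad \phi_k=\delta_k-\frac{\|g_k\|^2}{2L},\qquad C_k=(B_k^{-1}-L^{-1}I)^{-1}.$$

Expanding (11) shows that $\phi_i>\phi_k+g_k^T(y_i-y_k)$ for $i\ne k$. For $\omega'>0$ let

$$\psi_k(v)=\min_u\{\tfrac12u^TC_ku+\omega'\|v-u\|\},$$

$$\phi(y)=\max_k\{\phi_k+g_k^T(y-y_k)+\psi_k(y-y_k)\}.$$

Each $\psi_k$ is convex, lies between $0$ and $\omega'\|v\|$, and equals $\frac12v^TC_kv$ when $\|C_kv\|\le\omega'$. For small $\omega'$, only the $k$th term attains the maximum near $y_k$. There $\phi$ equals a quadratic $Q_k$ with Hessian $C_k$.

The Moreau envelope $E(x)=\min_y\{\phi(y)+\frac L2\|x-y\|^2\}$ of the convex function $\phi$ is convex and has an $L$-Lipschitz gradient [15]. At $x=x_k$, the function $Q_k(y)+\frac L2\|x-y\|^2$ is minimized by $y_k$. For $x$ near $x_k$ its minimizer stays near $y_k$, so by convexity it also attains $E(x)$. Hence $E$ is quadratic near $x_k$, with

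$$E(x_k)=\delta_k,\qquad\nabla E(x_k)=g_k,\qquad\nabla^2E(x_k)=(C_k^{-1}+L^{-1}I)^{-1}=B_k .$$

Convolve $E$ with a smooth even probability density of sufficiently small support. This preserves convexity and the Lipschitz bound. Near each $x_k$ it adds only an arbitrarily small constant, so (P2) still holds. Let $f$ be the result divided by $L$.

Then (H1) holds with $x^*=0$. The conclusions of Lemma 3 are unchanged when $g$ and $B$ are both divided by $L$. By induction, the first trial at $x_k$ is $d_k$, and (P2) shows that it is accepted. Finally, $f(x_k)-f^*$ can be made arbitrarily close to $\kappa/4$ times the original $\delta_k$. ∎

## 3. WORST-CASE COMPLEXITY

By (8), the distance to $x^*$ can grow by a large factor only when $\delta_k$ is much smaller than $F_k$. We first count such indices.

**Lemma 5** In the setting of Lemma 2, fix $\xi\in(0,1)$ and let $S=\{k<T:\delta_k\le\xi F_k\}$. Put $U_k=\ln(F_k/\varepsilon)$ and

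$$G_\xi=\max_{0\le m\le M}\frac{M+1-m}{-\ln(1-(1-\xi)\theta^m)}.$$

Then

$$|S|\le G_\xi\Lambda+M+1,\qquad\sum_{k\in S}U_k\le\tfrac12G_\xi\Lambda^2+2(M+1)\Lambda .$$

**Proof.** Cover $S$ by disjoint intervals $[t,t+M]$, each starting at the first element of $S$ not yet covered. Consider an interval contained in $[0,T-1]$. Suppose that it has $j$ indices in $S$ and $m=M+1-j$ other indices.

Every $k$ in this interval comes at most $m$ steps after an element of $S$ in the interval. By (7), $F_t-\delta_k\ge\theta^m(1-\xi)F_t$. Taking the maximum over $k$ gives $F_{t+M}\le(1-(1-\xi)\theta^m)F_t$, and so

$$j\le G_\xi(U_t-U_{t+M}).$$

The contribution of the interval to $\sum_{k\in S}U_k$ is at most

$$jU_t\le\frac{G_\xi}2(U_t^2-U_{t+M}^2)+\frac{M+1}2(U_t-U_{t+M}).$$

For $k<T$, the sequence $U_k$ is nonincreasing and lies in $(0,\Lambda]$, so both bounds telescope. At most one interval extends beyond $T-1$. It contributes at most $M+1$ indices, each with $U_k\le\Lambda$. ∎

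For the lower bounds we join three kinds of blocks. Let $e_0,e_1,\dots$ be orthonormal and let $x_0=e_0$. A block starts at an index $k$ for which $e_k^Tx_k=\ell>0$, while all earlier points lie in $\operatorname{span}\{e_0,\dots,e_{k-1}\}$. We call $\ell$ its *scale*, and we count $x_*=0$ among the earlier points.

**Low block.** This is one point, with value $\lambda>0$ and a parameter $D\ge2\lambda$. Put $\gamma=6\lambda/\ell$ and

$$g_k=\gamma(\tfrac13e_k-e_{k+1}),\qquad d_k=(D/\gamma)e_{k+1}.$$

Then $D_k=D$, and the next block has scale $\ell D/(6\lambda)$.

**High block.** This consists of $m\ge1$ points, with indices $k_s=k+s-1$ and values $0<h_1<\dots<h_m$. Put $u_s=h_{s+1}-h_s$, $w=e_k$, $v=e_{k+m}$ and $\gamma=18h_1/\ell$. Define

$$g_{k_s}=\gamma\Big(\tfrac19w-\tfrac14v+\tfrac1{50}\mathbf 1_{s>1}\,e_{k_s}-\mathbf 1_{s<m}\,e_{k_s+1}\Big),$$

$$d_{k_s}=\frac{36u_s}\gamma\Big(e_{k_s+1}+\tfrac14w\Big)\quad(s<m),\qquad d_{k_m}=\frac{5h_m}\gamma v .$$

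Then $D_{k_s}=35u_s$ for $s<m$, and $D_{k_m}=\frac54h_m$. The next block has scale $5h_m\ell/(18h_1)\ge\ell/4$.

**Tail.** This block starts with value $h>0$ and ends the path. Put $\gamma=6h/\ell$. All its gradients equal $\gamma(\frac13e_k-e_{k+1})$. It takes $\lfloor\ell^2/(72h)\rfloor$ steps, each equal to $\gamma e_{k+1}$ and each lowering the value by $\gamma^2$. Its values lie in $[h/2,h]$, and its steps satisfy (P2) for any weights.

**Lemma 6** Let $0<c\le1$. Suppose that a chain of blocks ending in a tail has all values at most $1$ and all scales at least $1/4$. Suppose also that $h_1,u_1,\dots,u_{m-1}\ge ch_m$ in every high block. Then (P1) and (P3) hold with $\kappa=c/150^2$.

**Proof.** In low blocks and the tail, the cosine between $-g_k$ and $d_k$ is $3/\sqrt{10}$. Put $\chi=\frac1{81}+\frac1{16}+\frac1{2500}$. In a high block, the cosine is at least

$$\frac{35/36}{\sqrt{17(1+\chi)/16}}>0.909\quad(s<m),\qquad\frac1{4\sqrt\chi}>0.911\quad(s=m).$$

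The bound on the scales gives $\|g_k\|\le75\delta_k$, and hence $\|g_k\|^2\le75^2\delta_k$. Outside the tail $D_k\ge c\delta_k$, and inside it $D_k=0.9\|g_k\|^2$. This proves (P1).

For (P3), it suffices to bound the relevant margins below by $\frac c4(\delta_i+\delta_k)$. This is immediate for $k=*$.

If $k$ is a low block, then $\pi_k=-\lambda$ at earlier points and $\pi_k\le\lambda-D\le-\lambda$ at later points. The affine functions of the tail all coincide, and they equal $-h$ at points before the tail. The required bound follows in both cases.

In a high block we have $\frac\gamma9w^Tx_{k_s}=h_1+h_s$. Consequently,

$$\pi_{k_s}(x)\ \begin{cases}\le-h_1,&x\text{ precedes the block},\\ =h_i-\frac{36}{50}u_{s-1},&x=x_{k_i},\ i<s,\\ =h_i-36u_s,&x=x_{k_i},\ i>s,\\ \le-h_m/4,&x\text{ follows the block}.\end{cases}$$

Each case gives the required bound. ∎

From now on, put $\tilde\eta=\eta/(1+27\mu)$.

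**Lemma 7** Let $0<\eta\le1$ and $1\le m\le M$, with $m=1$ if $\eta=1$. There is a constant $C=C(\eta,\mu,M,m)$ with the following property. Let $0<\nu\le\eta/2$ and

$$\lambda=C\varepsilon,\qquad j=M+1-m,\qquad z=1-(1-\eta+\nu)(1-\tilde\eta)^{m-1}.$$

Suppose that the integer $J\ge1$ satisfies $\nu z^{J-1}\ge24\lambda$, and that $\eta_k\ge\eta$ for $k<J(M+1)$. Then a Newton instance of dimension $J(M+1)+3$ shows that

$$N(\varepsilon)\ge\frac1{1152\lambda}\prod_{i=0}^{J-1}\Big(\frac{\nu z^i}{24\lambda}\Big)^{2j}. \tag{12}$$

**Proof.** Start with a high block consisting of the single point $x_0$, with value $1$. For $i=0,\dots,J-1$, put $H=z^i$ and append a cycle consisting of:

- $j$ low blocks, each with value $\lambda$ and $D=\nu H$;
- one high block with $m$ points, where $h_1=(\eta-\nu)H$ and $u_s=\tilde\eta(H-h_s)$.

Each cycle has $M+1$ points and ends with value $h_m=zH$. After the last cycle, append a tail with $h=\lambda$.

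Every low block multiplies the scale by $\nu H/(6\lambda)\ge4$, so all scales are at least $1/4$. In each cycle we have $\eta H/2\le h_1\le h_m\le H$ and

$$u_s\ge\tilde\eta(1-\eta)(1-\tilde\eta)^MH .$$

No $u_s$ occurs when $\eta=1$. Lemma 6 therefore gives (P1) and (P3), with $\kappa$ independent of $\lambda$, $\nu$ and $J$.

To check (P2), let $t=i(M+1)$, so that $\delta_t=H$. For $t\le k\le t+M$, the index $t$ is still in memory. Hence $R_k\ge\delta_k+\eta(H-\delta_k)$. There are three kinds of steps outside the tail.

*Case 1: a step from a low block.* Here

$$\delta_{k+1}\le(\eta-\nu)H<\eta H-\tfrac34\mu\nu H\le R_k-\tfrac34\mu D_k.$$

*Case 2: a step within a high block.* Here

$$R_k-h_{s+1}\ge(\eta-\tilde\eta)(H-h_s)=27\mu u_s>\tfrac34\mu\cdot35u_s .$$

*Case 3: a step leaving a high block.* The current value satisfies $\delta_k\ge24\lambda$. Thus

$$\delta_{k+1}=\lambda<\delta_k/16<\delta_k-\tfrac34\mu\cdot\tfrac54\delta_k\le R_k-\tfrac34\mu D_k.$$

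We have obtained a $\kappa$-path whose values are at least $\lambda/2$. Its tail has scale

$$\ell\ge\frac14\prod_{i=0}^{J-1}\Big(\frac{\nu z^i}{24\lambda}\Big)^j,$$

and its length is at least $\ell^2/(72\lambda)$. Lemma 4 with $C=10/\kappa$ proves (12). ∎

We record a consequence for weights satisfying $\eta_k\ge\eta$ for all $k$. Suppose that $\lambda\le1/1152$ and $A:=\ln(\nu/(24\lambda))>0$. Put $\zeta=\ln(1/z)$ and $J=\lfloor A/\zeta\rfloor+1$. Comparing the sum with an integral, (12) gives

$$\ln N(\varepsilon)\ge2j\sum_{i=0}^{J-1}(A-i\zeta)\ge\frac{jA^2}\zeta. \tag{13}$$

**Theorem 8** Let $M\ge1$ and $0<\eta<1$, and let $N(\varepsilon)$ be the worst case under (H1) and (H2). Define

$$\Gamma(t)=\max_{1\le m\le M}\frac{M+1-m}{-\ln\big(1-(1-\eta)(1-t)^{m-1}\big)}.$$

(a) If $\eta_k\le\eta$ for all $k$, then

$$\ln N(\varepsilon)\le\Gamma(\eta)\Lambda^2+O(\Lambda^{3/2}).$$

(b) If $\eta_k\ge\eta$ for all $k$, then Newton instances of dimension $O(\Lambda)$ give

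$$\ln N(\varepsilon)\ge\Gamma(\tilde\eta)\Lambda^2-O(\Lambda\ln\Lambda).$$

In particular, $N(\varepsilon)=\exp(\Theta(\ln^2(1/\varepsilon)))$ whenever the weights stay in a compact subinterval of $(0,1)$.

**Proof.** (a) Suppose that $\delta_k>\varepsilon$ for $k<T$, and apply Lemma 5 with $\xi=\Lambda^{-1/2}$. The term $m=0$ in $G_\xi$ tends to zero with $\xi$, so $G_\xi=\Gamma(\eta)+O(\xi)$. By (8) and $P_k\le F_k$,

$$\ln\frac{r_{k+1}}{r_k}\le\begin{cases}U_k+\ln(2/a),&k\in S,\\ P_k/(a\xi F_k),&k\notin S.\end{cases}$$

Since $r_0=1$, Lemma 5 and the first part of (9) give

$$\max_{k<T}\ln r_k\le\tfrac12G_\xi\Lambda^2+O(\Lambda/\xi)=\tfrac12\Gamma(\eta)\Lambda^2+O(\Lambda^{3/2}).$$

The second part of (9) now bounds $T$ as claimed.

(b) Choose $m$ attaining $\Gamma(\tilde\eta)$ and take $\nu=1/\Lambda$ in (13). Then $A=\Lambda-\ln\Lambda+O(1)$, $j/\zeta=\Gamma(\tilde\eta)+O(1/\Lambda)$ and $J=O(\Lambda)$. Substitution gives the claim. ∎

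The two coefficients in Theorem 8 approach each other as $\mu\to0$. In the following cases they agree for every $\mu$.

**Corollary 9** Let $M\ge1$ and $\eta_k=\eta\in(0,1)$ for all $k$. If $M=1$ or $\eta\le2^{-M}$, then

$$\lim_{\varepsilon\to0}\frac{\ln N(\varepsilon)}{\ln^2(1/\varepsilon)}=\frac M{\ln(1/\eta)}.$$

For general $M$ and $\eta$, the lower and upper limits lie between $\eta(1-\tilde\eta)^{-M}$ and $M(1-\eta)^{-M}$.

**Proof.** The term $m=1$ in $\Gamma(t)$ equals $M/\ln(1/\eta)$ for every $t$. This settles $M=1$. If $\eta\le2^{-M}$, then

$$1-(1-\eta)^m\le2^{m-1}\eta\le\eta^{(M+1-m)/M},$$

so $m=1$ attains $\Gamma(\eta)$.

For the last claim, use $y\le-\ln(1-y)\le y/\eta$ for $0<y\le1-\eta$. Apply the left inequality to every term of $\Gamma(\eta)$, and the right one to the term $m=M$ of $\Gamma(\tilde\eta)$. ∎

We turn to the maximum rule $\eta_k=1$, which is also allowed in [1].

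**Theorem 10** Suppose that $\eta_k=1$ for all $k$.

(a) If $M=1$, Newton instances give $N(\varepsilon)\ge\exp(c/\varepsilon)$ for some $c>0$ and all small $\varepsilon$.

(b) If $M\ge2$, then for every integer $J\ge1$ there is a Newton instance in $\mathbb R^{3J+4}$ with $f_k-f^*>2\cdot10^{-7}$ for all $k\le4^J$. Hence $N(\varepsilon)=\infty$ for $\varepsilon\le2\cdot10^{-7}$.

**Proof.** (a) Take $\eta=m=1$ and $\nu=96\lambda$ in (13). Then $A=\ln4$ and $\zeta=-\ln(1-96\lambda)=O(\varepsilon)$.

(b) Put $\lambda=1/100$, $\gamma_i=6\lambda2^{-i}$, $H_0=1$ and $H_{i+1}=H_i-\gamma_{i+1}$. Thus $H_i\ge0.94$. Let $x_0=w_0=e_0$, and let $w_i=e_{3i-1}$ for $i\ge1$. For $0\le k\le3J+1$ use the following data.

| $k$ | $\delta_k$ | $g_k$ | $d_k$ | $D_k$ |
|---|---|---|---|---|
| $3i$ | $H_i$ | $6H_i(\frac13e_k-e_{k+1})$ | $\frac5{24}e_{k+1}$ | $\frac54H_i$ |
| $3i+1$ | $\lambda$ | $\gamma_i(\frac13w_i+\frac14e_k-e_{k+1})$ | $2^{i+1}e_{k+1}$ | $12\lambda$ |
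| $3i+2$ | $\lambda$ | $\gamma_{i+1}(\frac13e_k-e_{k+1})$ | $e_{k+1}$ | $\gamma_{i+1}$ |

At index $3J+2$ start a tail with $h=2\lambda$. Its scale is $2^{J+1}$, its parameter $\gamma$ equals $\gamma_J$, and it has at least $4^J$ steps. We verify that this is a $\kappa$-path for $\kappa=10^{-4}$.

The cosines are $3/\sqrt{10}$ or $12/13$, and (P1) follows from the table. Since $M\ge2$, we have $R_k\ge H_i$ in all three rows. Hence (P2) follows from

$$\lambda<H_i/16,\qquad 2\lambda<H_i-9\lambda,\qquad H_{i+1}<H_i-\tfrac34\gamma_{i+1}.$$

For (P3), the affine functions take these values:

- $\pi_{3i}$ equals $-H_i$ at earlier points and $-H_i/4$ at later points.
- $\pi_{3i+1}$ equals $\lambda-\frac5{96}\gamma_i$ at $x_{3i}$ and, if $i\ge1$, at $x_{3i-1}$. It is at most $-\lambda$ at all remaining earlier or later points.
- For $i<J$, $\pi_{3i+2}$ equals $-\lambda$ at earlier points and $\lambda-\gamma_{i+1}$ at later points.
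- The affine function of the tail equals $-2\lambda$ at points before the tail.

Every margin in (P3) is therefore at least $\lambda$, with two exceptions. One is $\pi_{3i+1}$ at $x_{3i-1}$. The other is $\pi_{3i+2}$ at a later point of value at most $2\lambda$.

A margin of at least $\lambda$ suffices because $\|g_k\|^2\le40$ for all $k$. In the two exceptional cases, put $\gamma=\gamma_i$ and $\gamma=\gamma_{i+1}$, respectively. The margin is at least $\gamma/20$, both gradients have norm at most $2\gamma$, and $\gamma\le0.06$. Thus (10) holds there too. All values are at least $\lambda$, so Lemma 4 completes the proof. ∎

It is suggested in [1] that non-monotonicity should be weakened as the iteration approaches a solution. No prescribed sequence of positive weights restores a polynomial bound, however fast it decays. The last iterate has no uniform rate at all.

**Theorem 11** Let $M\ge1$, and let $\{\eta_k\}$ be any fixed sequence in $(0,1]$.

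(a) For every $q>0$, $\varepsilon^qN(\varepsilon)\to\infty$ as $\varepsilon\to0$.

(b) There is $c>0$ such that, for every $T$, some Newton instance in $\mathbb R^4$ has $f_k-f^*>c$ for $2\le k\le T$.

**Proof.** (a) Fix $J$. Apply Lemma 7 with $m=1$, $\eta=\min_{k<J(M+1)}\eta_k$ and $\nu=\eta/2$. For small $\varepsilon$, it gives $N(\varepsilon)\ge c_J\varepsilon^{-2MJ-1}$ with $c_J>0$. Since $J$ is arbitrary, the claim follows.

(b) Join three blocks: a one-point high block of value $1$, a low block with $\lambda\le\eta_1/48$ and $D=\eta_1/2$, and a tail with $h=\eta_1/2$. Lemma 6 applies with $\kappa=150^{-2}$. Condition (P2) holds at $k=0$ because $\lambda<1/16$, and at $k=1$ because $R_1\ge\eta_1$.

The tail values are at least $\eta_1/4$. Its scale is at least $\eta_1/(48\lambda)$, so its length tends to infinity as $\lambda\to0$. Now apply Lemma 4. ∎

Finally, superpolynomial growth needs both the non-monotone test and, when the weights stay away from one, steps that are long relative to the gradient.

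**Theorem 12** Suppose that (H1) and (H2) hold. Algorithm 1 reaches $\delta_k\le\varepsilon$ within $\varepsilon^{-O(1)}$ iterations in either of the following cases.

(a) $M=0$, or $\eta_k=0$ for all $k$.

(b) $\sup_k\eta_k<1$, and $\|d_k\|\le c\|g_k\|$ for all $k$. Here the exponent also depends on $c$.

**Proof.** Take $\xi=1/2$ in Lemma 5. By (8) and (9), the indices outside $S$ add $O(\Lambda)$ to $\ln r_k$ in total.

In case (a), the iteration is that with $M=\eta=0$, for which $S$ is empty. In case (b), (6) gives $\|d_k\|^2\le cP_k/a\le c/a$. Each of the $O(\Lambda)$ indices in $S$ then multiplies $r_k$ by at most $1+\sqrt{c/a}$. In both cases, (9) gives $\ln T=O(\Lambda)$. ∎

The inequality $\|d_k\|\le c\|g_k\|$ is asserted in Lemma 7 of [1]. Theorems 8 and 12 show that its constant cannot be chosen uniformly under (H1) and (H2), even for Newton instances.

## 4. CONCLUSIONS AND FUTURE WORKS

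Under (H1) and (H2), with $M\ge1$ and weights bounded away from zero and one, the best dimension-free bound for Algorithm 1 in function values is $\exp(\Theta(\ln^2(1/\varepsilon)))$. For a constant weight, the leading coefficient is determined exactly when $M=1$ or $\eta\le2^{-M}$. The maximum rule with $M\ge2$ admits no dimension-free bound. These results are consistent with [7, 8, 9], because the level sets in our examples are bounded but not uniformly so.

Three questions remain. We have not closed the gap between $\Gamma(\tilde\eta)$ and $\Gamma(\eta)$ for general parameters. For $M=1$ and $\eta=1$ we prove only a lower bound. Our examples also use exact Hessians without a uniform bound on third derivatives, so they do not settle the complexity under such a bound or for a specified quasi-Newton update.
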